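# CONTRACTION OF VOLUME BY THE CONTINUOUS GRADIENT PROJECTION METHOD FOR ARBITRARY FINITE CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

This paper concerns differential equations associated with the problem

$$x^*\in \operatorname{Arg\,min}\{f(x):\ x\in Q\},\tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ is convex and $Q\subseteq\mathbb R^n$ is nonempty, closed, and convex.

Antipin [1] proved the convergence of continuous gradient projection methods of the first and second order for (1.1). He assumed that $\nabla f$ is Lipschitz continuous, and he observed that his first theorem uses this assumption only to provide the trajectory. We ask what happens to the family of *all* trajectories when the assumption is dropped. Can the trajectories issuing from a small set fill a large one? Does the current point determine the path that led to it?

We answer both questions for every finite convex $f$, every $Q$, and every step length $\alpha>0$. For the first-order method, almost every point is reached at a given time $T$ by at most one trajectory. If $f$ has strong convexity constant $\ell\ge0$, then the set reached from $D$ has volume at most

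$$\exp(-n\min\{1,\alpha\ell\}T)\operatorname{vol}D,$$

and the exponent is sharp. For the second-order method, almost every phase point is the beginning of at most one trajectory and the end of at most one.

The first-order results follow from a uniqueness theorem for a wider class of nonautonomous systems. The fields in this class need be neither Sobolev nor one-sided Lipschitz.

## 2. FIRST-ORDER CONTINUOUS METHOD

Let $\pi_Q$ be the projection onto $Q$. The first-order method of [1] is

$$\dot x+x=\pi_Q(x-\alpha\nabla f(x)).\tag{2.1}$$

To allow nondifferentiable functions, we call a *trajectory* any absolutely continuous solution of

$$\dot x+x\in\operatorname{conv}\pi_Q(x-\alpha\,\partial f(x)).\tag{2.2}$$

For differentiable $f$ this is (2.1). The convex hull only enlarges the family of trajectories, so our uniqueness statements and upper bounds also hold without it. By $S_T(D)$ we denote the set of endpoints $x(T)$ of all trajectories with $x(0)\in D$. The symbol $\operatorname{vol}$ stands for outer Lebesgue measure, and $B(x,r)$ is an open ball.

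Formally, the field in (2.1) has divergence $\operatorname{tr}P-n-\alpha\operatorname{tr}(P\nabla^2f)\le0$, where $0\le P\le I$ is the derivative of the projection. For smooth data, Liouville's formula therefore gives contraction of volume. For rough fields this inference is false. Kumar [2] constructed a nonautonomous divergence-free field, both Hölder continuous and Sobolev, whose trajectories carry a null set onto the whole torus. Nonuniqueness on a set of positive measure was obtained earlier by Brué, Colombo, and De Lellis [3].

The theory of DiPerna and Lions [4], extended to fields of bounded variation by Ambrosio [5] and by Bianchini and Bonicatto [6] (see also [7]), establishes uniqueness for regular flows. These are selections of trajectories with controlled density, and the examples above show that other trajectories may coexist with them.

Uniqueness among all trajectories, for almost every point, is known under suitable bounds on the divergence for fields in $W^{1,p}$ with $p>n$ (Caravenna and Crippa [8]) and for fields with derivative in $L^{n,1}$ [3]. It is also known, in the expansive direction of time, for one-sided Lipschitz fields (Cardaliaguet and Souganidis [9], Lions and Seeger [10]). The last result covers (2.2) when $Q=\mathbb R^n$. Two planar examples with $\alpha=1$ show that a constraint takes us outside these classes.

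First, let $Q=\{x_2\le0\}$ and $f=\psi(x_1+x_2)-3x_2$, where $\psi'$ is the odd extension of the Cantor function. Near the origin the field is $b(x)=(-\psi'(x_1+x_2),-x_2)$, which is continuous but not Sobolev. At $x=(s,-2s)$ we have $\langle b(x)-b(0),x\rangle=s\psi'(s)-4s^2$, so it is not one-sided Lipschitz either.

Second, let $Q$ be the unit disk and $f=|x|^2/2-x_1+|x_2|$. Each trajectory of (2.2) reaches the axis $x_2=0$ in finite time. It then moves along the axis subject only to $\dot x_1+x_1\in[1/\sqrt2,1]$. Thus trajectories of (2.2) can merge, can branch for every initial point, and need not minimize $f$.

We shall work with the more general inclusion

$$\dot x\in F(t,x):=\operatorname{conv}\Psi\bigl(t,x,-\partial\varphi(t,x)\bigr),\qquad 0\le t\le T,\tag{2.3}$$

where $\partial$ is the subdifferential in $x$. Our assumptions are as follows:

(i) the scalar function $\varphi(t,x)$ and the vector function $\Psi(t,x,p)$ are Borel and bounded on bounded sets, and $\varphi(t,\cdot)$ is convex;

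(ii) for each $R$ there is an $M$ such that, for all $t$ and all $x,x',p,p'\in B(0,R)$,

$$|\Psi(t,x,p)-\Psi(t,x',p)|\le M|x-x'|,\tag{2.4}$$

$$|\Psi(t,x,p)-\Psi(t,x,p')|^2\le M\langle\Psi(t,x,p)-\Psi(t,x,p'),\,p-p'\rangle.\tag{2.5}$$

Inequality (2.5) is modeled on the firm nonexpansiveness of $\pi_Q$.

We call (2.3) *reduced* if all $\varphi(t,\cdot)$ have a common Lipschitz constant $N$, and (2.4), (2.5) hold with one $M$ for all $x,x'$ and $|p|,|p'|\le N+1$. Every inclusion (2.3) agrees on $B(0,R)$ with a reduced one. Indeed, take $N$ large and replace $\varphi$ and $\Psi$ by

$$\inf_{|z|\le R}\{\varphi(t,z)+N|x-z|\}\qquad\text{and}\qquad\Psi\bigl(t,\pi_{\overline{B(0,R)}}(x),p\bigr).\tag{2.6}$$

In the reduced case $F$ has nonempty compact convex values and linear growth, is measurable in $t$, and is upper semicontinuous in $x$. We use the following standard properties of such inclusions [11]. A trajectory defined on $[0,T]$ passes through each $(t,y)$. The trajectories meeting a compact set form a compact family in the uniform norm. Finally, the positions at time $s$ of the trajectories through $(t,y)$ form a connected set (Kneser's property).

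We also use Alberti's theorem [12]: if a vector function has locally bounded variation, then the matrix density of the singular part of its derivative has rank one almost everywhere with respect to the variation of that part.

Several ideas below are borrowed. Comparing a typical trajectory with an arbitrary one, by an estimate centered on the former, comes from [8]. Measures on trajectories and Alberti's theorem are used in [5], and connectedness of preimages is used in [10]. The additional step here is Lemma 3, which shows that a merger in a nearly one-dimensional field flattens an entire layer.

**Lemma 1.** *Let $\varphi:\mathbb R^n\to\mathbb R$ be convex, so that $\Delta\varphi$ is a nonnegative measure.*

*(a) For all $x$ and $r$,*

$$\operatorname{diam}\partial\varphi(B(x,r))\le C_n r^{1-n}\Delta\varphi(B(x,4r)).$$

*(b) For almost every $z$ with respect to the singular part of $\Delta\varphi$, there is a unit vector $\nu$ with the following property. Put $q=r^{1-n}\Delta\varphi(B(z,8r))$. Then $r=o(q)$ as $r\to0$ and, for each fixed $\delta>0$,*

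$$g-g'=a\nu+o(q),\qquad 0\le a\le C_nq,$$

*uniformly over $u,v\in B(z,r)$ with $\langle\nu,u-v\rangle\ge\delta r$ and over $g\in\partial\varphi(u)$, $g'\in\partial\varphi(v)$.*

**Proof.** (a) Suppose first that $\varphi$ is smooth. After subtracting an affine function, we have $0\le\varphi(y)\le\langle\nabla\varphi(y),y-x\rangle$. By the divergence theorem, the mean of $\varphi$ over the sphere $|y-x|=3r$ is at most $C_nr^{2-n}\Delta\varphi(B(x,3r))$. Since $\varphi$ is nonnegative and subharmonic, Poisson's formula gives a bound of the same form for its supremum on $B(x,2r)$. By convexity, $|\nabla\varphi|$ on $B(x,r)$ is at most this supremum divided by $r$.

The general case follows by mollification. The mollified gradients converge at points of differentiability, and every subgradient is a convex combination of limits of gradients.

(b) Write $D^2\varphi=\Theta\,\Delta\varphi$, where $\Theta$ is positive semidefinite with trace one. By Alberti's theorem and the differentiation theorem for measures, almost every $z$ with respect to the singular part has three properties: $\Theta(z)=\nu\nu^\top$, the point $z$ is a Lebesgue point of $\Theta$ for $\Delta\varphi$, and $q/r\to\infty$. Fix such a point and $g_0\in\partial\varphi(z)$, and set

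$$\varphi_r(y)=\frac{\varphi(z+ry)-\varphi(z)-r\langle g_0,y\rangle}{rq}.$$

These functions are nonnegative, vanish at zero, and are uniformly Lipschitz on $B(0,2)$ by (a). Moreover, $\Delta\varphi_r(B(0,8))=1$.

Let $\xi\perp\nu$ be a unit vector. The variation of $D\partial_\xi\varphi_r$ on $B(0,8)$ is the $\Delta\varphi$-mean of $|\Theta\xi|$ on $B(z,8r)$, which tends to zero. Hence every uniform limit of the $\varphi_r$ on $B(0,2)$ has a constant derivative along $\xi$. The constant is zero, since the limit has a minimum at the origin. Consequently,

$$\varphi_r(y\pm\xi/2)-\varphi_r(y)\to0$$

uniformly on $B(0,1)$, and the subgradient inequality gives $\langle g-g_0,\xi\rangle=o(q)$.

Thus $g-g'=a\nu+o(q)$ with $|a|\le C_nq$. The inequalities $\langle g-g',u-v\rangle\ge0$ and $\langle\nu,u-v\rangle\ge\delta r$ imply $a\ge-o(q)$, so $a$ may be replaced by its positive part. ∎

For a reduced inclusion, let $m_t$ be the sum of Lebesgue measure and $\Delta\varphi(t,\cdot)$. Lemma 1(a), together with (2.4) and (2.5), gives

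$$\operatorname{diam}F(t,B(x,r))\le Cr^{1-n}m_t(B(x,4r)).\tag{2.7}$$

The times $kT2^{-j}\in[0,T]$ will be called dyadic.

**Lemma 2.** *Let (2.3) be reduced, and let $\operatorname{div}_x\Psi\le-\lambda$ in the sense of distributions for all $t$ and $|p|\le N+1$. (The value $\lambda=-nM$ is always admissible.) Then there are Radon measures $\eta^t$ on the set of trajectories, indexed by dyadic $t$, such that:*

*(a) the image of $\eta^t$ under $\gamma\mapsto\gamma(t)$ is Lebesgue measure;*

*(b) for every $s\le t$, its image under $\gamma\mapsto\gamma(s)$ has a density $\rho_{s,t}\le e^{-\lambda(t-s)}$;*

*(c) $\eta^T\le e^{-\lambda(T-t)}\eta^t$.*

**Proof.** Mollify $\varphi$ in $x$ and $\Psi$ in $(x,p)$, and put $b_j(t,x)=\Psi_j(t,x,-\nabla\varphi_j(t,x))$. The symmetric part of $D_p\Psi_j$ is positive semidefinite by (2.5). Therefore

$$\operatorname{div}b_j=\operatorname{div}_x\Psi_j-\operatorname{tr}(D_p\Psi_j\,\nabla^2\varphi_j)\le-\lambda.$$

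Let $\eta_j^t$ be the image of Lebesgue measure under the map assigning to $y$ the solution of $\dot x=b_j(\cdot,x)$ with $x(t)=y$. These measures satisfy (a)–(c) by Liouville's formula.

They are all carried by the space of curves with $|\dot x|\le C_0(1+|x|)$, for one constant $C_0$. This space is locally compact in the uniform norm, and the evaluation maps on it are proper. Choose a subsequence along which $\eta_j^t$ converges vaguely for every dyadic $t$. Properties (a)–(c) pass to the limit.

Each curve in the support of a limit measure is a uniform limit of solutions for the fields $b_j$. If $x_j\to x$, then all limit points of $\nabla\varphi_j(t,x_j)$ lie in $\partial\varphi(t,x)$, and hence $\operatorname{dist}(b_j(t,x_j),F(t,x))\to0$. The velocities converge weakly and $F$ has convex values, so the limit curve is a trajectory by Mazur's lemma. ∎

For $A\ge1$, $0<\delta\le1/(200A)$, and a unit vector $\nu$, define the convex function

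$$\Lambda_\nu(w)=\max\bigl\{\delta^{-1}\langle\nu,w\rangle,\ |w|+A\langle\nu,w\rangle\bigr\}.$$

**Lemma 3.** *Let (2.3) be reduced, and let $\gamma$ and $\tilde\gamma$ be trajectories on $[s,t]$ with $\tilde\gamma(t)=\gamma(t)$ and $|\tilde\gamma(s)-\gamma(s)|\ge r>0$. Suppose that a function $e\ge0$ satisfies $\int_s^te\,d\tau\le1/20$ and, for almost all $\tau$,*

$$\begin{gathered}\Lambda_\nu(w)\le r\,e(\tau)\quad\text{for all } w\in F(\tau,u)-F(\tau,v)\\ \text{whenever } u,v\in B(\gamma(\tau),r)\text{ and }\langle\nu,u-v\rangle\ge\delta r.\end{gathered}\tag{2.8}$$

*Then there are a time $t'\in[s,t]$ and compact sets $Z\subset B(\gamma(s),r)$ and $Z'$ with*

$$\operatorname{vol}Z\ge c_nA^{-1}r^n,\qquad\operatorname{vol}Z'\le C_n\delta r^n,$$

*such that every trajectory lying in $Z$ at time $s$ lies in $Z'$ at time $t'$.*

**Proof.** Describe a trajectory $x$ by the curve $y=(x-\gamma)/r$, so that $\gamma$ becomes the zero curve. Put $h(y)=\langle\nu,y\rangle$ and $\kappa=1/(20A)$. If two trajectories $y,z$ remain in the open unit ball on $[\tau_0,\tau_1)$, then (2.8) gives

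$$h(y-z)(\tau_1)\le\max\{\delta,\,h(y-z)(\tau_0)\}+\delta.\tag{2.9}$$

If also $h(y-z)\ge\delta$ throughout this interval, then

$$\int_{\tau_0}^{\tau_1}|\dot y-\dot z|\,d\tau\le A\,h(y-z)(\tau_0)+\frac1{20}.\tag{2.10}$$

Consider the layer $\Pi=\{y:|y|\le1/2,\ |h(y)|\le\kappa\}$. By Kneser's property, there is a trajectory $\tilde y$ with $\tilde y(s)\in\partial\Pi$ and $\tilde y(t)=0$. We choose a comparison trajectory $z$ as follows.

* If $|h(\tilde y(s))|=\kappa$, take $z=\tilde y$. Condition (2.8) is unchanged when $\nu$ is replaced by $-\nu$, so we may assume $h(z(s))=\kappa$.
* Otherwise $|\tilde y(s)|=1/2$. In this case take any trajectory $z$ with $z(s)=\kappa\nu$.

Let $t'$ be the first time at which $h(z)=3\delta$, and put $t'=t$ if there is none. Apply (2.10) to the pair $(z,0)$ until $t'$ or the first exit of $z$ from the unit ball. The length of $z$ is at most $1/10$, so no exit occurs. By (2.9), $h(z)\le\kappa+\delta$ on $[s,t']$.

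Now take any trajectory $y$ starting in $\Pi$, and follow it until $t'$ or its first exit from the unit ball. Up to the first time $\tau_0$ at which $h(y)\le\delta$, its length is at most $1/10$ by (2.10). After $\tau_0$, inequality (2.9) gives $h(y)\le2\delta$, and hence $h(z-y)\ge\delta$. Since $h(z-y)(\tau_0)\le2\kappa$, the length of $z-y$ after $\tau_0$ is at most $3/20$. Adding the length of $z$, we find that the total length of $y$ is at most

$$\frac1{10}+\frac3{20}+\frac1{10}<\frac12.$$

Thus $y$ also stays in the unit ball on $[s,t']$.

It follows that $h(z(t'))=3\delta$. In the first case this holds because $z(t)=0$. In the second case the length estimate prevents $\tilde y$ from reaching zero by time $t'$, so $t'<t$.

Finally, let $y(s)\in\Pi$ and $h(y(s))\ge0$. Applying (2.9) to the pairs $(y,z)$ and $(0,y)$, we obtain

$$|y(t')|\le1,\qquad-2\delta\le h(y(t'))\le5\delta.$$

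In the original coordinates, the upper half of $\Pi$ and this thin layer are the required sets $Z$ and $Z'$. ∎

**Theorem 1.** *Under assumptions (i) and (ii), for almost every $y\in\mathbb R^n$ the inclusion (2.3) has at most one trajectory on $[0,T]$ with $x(T)=y$.*

**Proof.** Any two trajectories lie in a ball of integer radius, so by (2.6) it suffices to treat a reduced inclusion.

Call $(t_0,\gamma(t_0))$ a *junction* of $\gamma$ if another trajectory meets $\gamma$ at time $t_0$ and differs from it at every time in some interval $[t_0-\varepsilon,t_0)$. If two trajectories end at $y$, then every trajectory ending at $y$ has a junction. The set of such points $y$ is $\sigma$-compact.

Let $\eta$ be the restriction of $\eta^T$ to the trajectories ending in a fixed ball. They all remain in a larger ball $B$. By Lemma 2(a), it is enough to prove that $\eta$-almost no trajectory has a junction. Below, constants $C$ are independent of the parameters $\theta,A,\delta,r$, whereas constants $C'$ may depend on $A$ and $\delta$.

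*Step 1: a lower bound for the density.* Let $s<t$ be dyadic. Velocities are bounded on bounded sets, so Lemma 2(a),(b) gives

$$\rho_{s,t}\le1+C(t-s),\qquad\int_B\rho_{s,t}\,dx\ge\operatorname{vol}B-C(t-s).$$

Hence, for $0<\theta\le1/2$, the set $\{x\in B:\rho_{s,t}(x)\le\theta\}$ has volume at most $C(t-s)$. By Lemma 2(c),

$$\eta\{\gamma:\rho_{s,t}(\gamma(s))\le\theta\}\le C\theta(t-s).\tag{2.11}$$

Let $\Gamma_\theta$ consist of the trajectories $\gamma$ with the following property: for infinitely many $j$, and for every interval $[s,t]$ of the partition of $[0,T]$ into $2^j$ equal parts, $\gamma(s)$ is a Lebesgue point of $\rho_{s,t}$ with value greater than $\theta$. Summing (2.11) over a partition and applying Fatou's lemma, we see that the complement of $\Gamma_\theta$ has $\eta$-measure at most $C\theta$.

Fix $\theta$. For $Y\subseteq[0,T]\times B$, let $J(Y)$ be the outer $\eta$-measure of the set of $\gamma\in\Gamma_\theta$ having a junction in $Y$. The function $J$ is countably subadditive, and our task is to show that it vanishes.

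*Step 2: a necessary condition for a junction.* Fix $A\ge1$, and let $\gamma\in\Gamma_\theta$ have a junction at time $t_0$. There are arbitrarily short dyadic intervals with $s<t_0\le t$ such that $\gamma(s)$ is a Lebesgue point of $\rho_{s,t}$ with value greater than $\theta$. On a sufficiently short one, the trajectory $\tilde\gamma$ required in Lemma 3 exists for all small $r$. If the other hypotheses of that lemma held, then Lemma 2(b) would give

$$\theta c_nA^{-1}r^n-o(r^n)\le\int_Z\rho_{s,t}\,dx\le\int_{Z'}\rho_{t',t}\,dx\le C\delta r^n.$$

Fix $\delta\le1/(200A)$ with $C\delta<\theta c_n/A$. The last inequality is then false for small $r$. Thus, on each of these intervals and for all sufficiently small $r$,

$$\int_s^te\,d\tau>\frac1{20}\quad\text{for every $\nu$ and every $e\ge0$ satisfying (2.8).}\tag{2.12}$$

*Step 3: the field near singular points.* Let $z$ and $\nu$ be as in Lemma 1(b) for $\varphi(t,\cdot)$, and put $q=r^{1-n}m_t(B(z,40r))$. Take $u,v\in B(z,5r)$ with $\langle\nu,u-v\rangle\ge\delta r$, subgradients $g,g'$ at these points, and

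$$w=\Psi(t,u,-g)-\Psi(t,v,-g').$$

By (2.4), $w$ differs by $O(r)=o(q)$ from $w'=\Psi(t,v,-g)-\Psi(t,v,-g')$. Inequality (2.5) says that

$$\Bigl|w'+\frac M2(g-g')\Bigr|\le\frac M2|g-g'|.$$

By Lemma 1(b), $w$ is therefore within $o(q)$ of a point $w_0$ of the closed ball with center $-Ma\nu/2$ and radius $Ma/2$, where $0\le a\le Cq$. Such a point satisfies $\langle\nu,w_0\rangle\le0$ and $|w_0|^2\le-Ma\langle\nu,w_0\rangle$. Hence $|w_0|+A\langle\nu,w_0\rangle\le Ma/(4A)$, and for all small $r$ we obtain

$$\Lambda_\nu(w)\le C_1A^{-1}r^{1-n}m_t(B(z,40r)),\tag{2.13}$$

where $C_1$ depends only on $n$ and $M$. Since $\Lambda_\nu$ is convex, (2.13) holds for all $w\in F(t,u)-F(t,v)$.

The same argument applies with $\langle\nu,u-v\rangle\ge\delta r/2$, and $|w|\le Cq$ by (2.7). After increasing $C_1$ by one, we may thus replace $\nu$ by a sufficiently close vector from a fixed countable dense subset of the sphere.

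For $\nu$ in this subset and a positive integer $i$, let $E_{\nu,i}$ be the set of $(t,z)$ at which (2.13) holds for all $r<1/i$ and all $u,v,g,g'$ as above. Its complement is a projection of a Borel set. It is therefore measurable for the Radon measure $m=dt\otimes m_t$.

Let $\Sigma$ be a Borel set of zero $(n+1)$-dimensional volume carrying the singular part of $m$. Almost all its time sections are null, so the sets $E_{\nu,i}$ cover $m$-almost all of $\Sigma$. By inner regularity, there are disjoint compact sets $K_l\subset[0,T]\times B$, each contained in some $E_{\nu,i}$, such that

$$m(Y_0\cap\Sigma)=0,\qquad Y_0=([0,T]\times B)\setminus\bigcup_lK_l.$$

*Step 4: junctions in $K_l$.* For a Borel set $V$ with time sections $V_t$, write

$$[V]_r(t,x)=r^{-n}m_t(V_t\cap B(x,r)).$$

Lemma 2(b) and Fubini's theorem give

$$\int\!\!\int_0^T[V]_r(t,\gamma(t))\,dt\,d\eta(\gamma)\le Cm(V).\tag{2.14}$$

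Let $K_l\subset E_{\nu,i}$, let $V\supset K_l$ be open, and let $\gamma\in\Gamma_\theta$ have a junction in $K_l$. For times $\tau$ near the junction and for small $r$, we have $\{\tau\}\times B(\gamma(\tau),44r)\subset V$. Condition (2.8) then holds with

$$e(\tau)=\bigl(CA^{-1}[V]_{44r}+C'[V\setminus K_l]_{4r}\bigr)(\tau,\gamma(\tau)).$$

Indeed, if $\{\tau\}\times B(\gamma(\tau),4r)$ contains a point of $K_l$, we apply (2.13) at that point. Otherwise we apply (2.7).

By (2.12), the lower limit of $\int_0^Te\,d\tau$ as $r\to0$ is at least $1/20$. Fatou's lemma and (2.14) yield

$$J(K_l)\le CA^{-1}m(V)+C'm(V\setminus K_l).$$

Shrinking $V$ to $K_l$, we conclude that $J(K_l)\le CA^{-1}m(K_l)$.

*Step 5: junctions in $Y_0$.* Let $V\supset Y_0$ be open. By (2.7), near a junction in $Y_0$ and for small $r$, condition (2.8) holds with

$$e(\tau)=C'\bigl([\Sigma^c]_{4r}+[V\cap\Sigma]_{4r}\bigr)(\tau,\gamma(\tau)).$$

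The measure $m$ is absolutely continuous on $\Sigma^c$, so $[\Sigma^c]_{4r}$ converges in $L^1_{\rm loc}$ as $r\to0$. By Lemma 2(b), there is a sequence $r_k\to0$ along which the first term of $e$ converges in $L^1(0,T)$ for $\eta$-almost every $\gamma$. For such $\gamma$, its integral over any sufficiently short interval is less than $1/40$ for all $k$.

By (2.12), the integral of the second term then has lower limit at least $1/40$. Fatou's lemma and (2.14) give $J(Y_0)\le C'm(V\cap\Sigma)$. The right-hand side can be made arbitrarily small, so $J(Y_0)=0$.

Steps 4 and 5 together show that

$$J([0,T]\times B)\le CA^{-1}m([0,T]\times B).$$

The left-hand side does not depend on $A$, and hence it is zero. Letting $\theta\to0$ completes the proof. ∎

We return to the gradient projection method.

**Theorem 2.** *Let $f:\mathbb R^n\to\mathbb R$ and $\ell\ge0$ be such that $f(x)-\ell|x|^2/2$ is convex. Let $Q$ be nonempty, closed, and convex, and let $\alpha,T>0$. Then:*

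*(a) for almost every $y$, at most one trajectory of (2.2) on $[0,T]$ ends at $y$, and this trajectory, if it exists, passes through points of differentiability of $f$ and satisfies (2.1) at almost all times;*

*(b) for every $D\subseteq\mathbb R^n$,*

$$\operatorname{vol}S_T(D)\le e^{-n\sigma T}\operatorname{vol}D,\qquad\sigma=\min\{1,\alpha\ell\}.\tag{2.15}$$

*The number $\sigma$ cannot be increased for any $n$, $\alpha$, or $\ell$.*

**Proof.** The inclusion (2.2) has the form (2.3) with

$$\varphi(x)=f(x)-\frac\ell2|x|^2,\qquad\Psi(x,p)=\pi_Q\bigl((1-\alpha\ell)x+\alpha p\bigr)-x.$$

Conditions (2.4) and (2.5) hold globally, because $\pi_Q$ is firmly nonexpansive. The trace of its derivative lies in $[0,n]$ almost everywhere, so $\operatorname{div}_x\Psi\le-n\sigma$.

It suffices to prove both statements for the trajectories contained in $B(0,R)$ and then let $R\to\infty$. We may thus replace $\varphi$ as in (2.6), leave $\Psi$ unchanged, and apply Lemma 2 with $\lambda=n\sigma$.

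Uniqueness follows from Theorem 1. The points where $\varphi$ is not differentiable form a null set. By Lemma 2(b) and Fubini's theorem, $\eta^T$-almost every trajectory spends zero time in this set. This proves (a).

Let $D$ be open, so that $S_T(D)$ is $\sigma$-compact. By uniqueness, $\eta^T$-almost every trajectory ending in $S_T(D)$ starts in $D$. Hence

$$\operatorname{vol}S_T(D)=\eta^T\{\gamma(T)\in S_T(D)\}\le\eta^T\{\gamma(0)\in D\}\le e^{-n\sigma T}\operatorname{vol}D.$$

For arbitrary $D$, take the infimum over open supersets.

Finally, let $Q$ be the nonnegative orthant and $f=\ell|x|^2/2$. On $Q$, equation (2.1) becomes $\dot x=-\sigma x$, so (2.15) is an equality for all $D\subseteq Q$. ∎

Because (2.15) covers all trajectories, it is stable under discretization with arbitrary small errors. Let $Q$ and $D$ be compact, and let $D_k$ be the set of all points $x^k$ obtainable from $x^0\in D$ by the iterations

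$$x^{i+1}=x^i+\frac Tk\bigl(\pi_Q(x^i-\alpha g^i)-x^i+\xi^i\bigr),\qquad g^i\in\partial f(x^i),\quad|\xi^i|\le\varepsilon_k,$$

where $\varepsilon_k\to0$. The corresponding broken lines are uniformly bounded and uniformly Lipschitz, and their limits are trajectories of (2.2). Therefore $D_k$ eventually lies in any neighborhood of the compact set $S_T(D)$, and

$$\limsup_{k\to\infty}\operatorname{vol}D_k\le e^{-n\sigma T}\operatorname{vol}D.$$

Theorem 1 also applies to the fields $-\nabla_pH(t,x,\nabla u(t,x))$ with semiconcave $u$. Lions and Seeger [10, Section 1.2] point out that these fall outside the theory of [4, 5], and that they are one-sided Lipschitz when $H$ is an isotropic linear-quadratic function of $p$.

Suppose that $H$ is convex and differentiable in $p$, that $u$ and $\nabla_pH$ are Borel and locally bounded, that $\nabla_pH$ is locally Lipschitz in $(x,p)$ uniformly in $t$, and that $c|x|^2/2-u(t,x)$ is convex in $x$ for some constant $c$. Put

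$$\varphi(t,x)=\frac c2|x|^2-u(T-t,x),\qquad\Psi(t,x,p)=\nabla_pH(T-t,x,cx+p).$$

Then (2.5) is the usual cocoercivity inequality for the gradient of a smooth convex function. Consequently, for almost every initial point, the inclusion

$$\dot x\in-\operatorname{conv}\nabla_pH\bigl(t,x,\partial^+u(t,x)\bigr),$$

where $\partial^+$ is the superdifferential, has at most one solution on $[0,T]$. Here $H$ need not be quadratic or strictly convex, and $u$ need not solve a Hamilton–Jacobi equation.

## 3. SECOND-ORDER CONTINUOUS METHOD

The second-order method of [1] has the following extension to nondifferentiable functions:

$$\mu\ddot x+\beta\dot x+x\in\operatorname{conv}\pi_Q(x-\alpha\,\partial f(x)).\tag{3.1}$$

A trajectory is now an absolutely continuous curve $(x,\dot x)$ in $\mathbb R^{2n}$, and $S_T$ and $\operatorname{vol}$ refer to this phase space.

The irregular part of the field acts on the velocity but depends only on the position. This permits an anisotropic scaling, an idea used by Bouchut [13] for the Vlasov equation with a force of bounded variation. Combined with (2.7), the scaling controls all trajectories in both directions of time.

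**Theorem 3.** *Let $f:\mathbb R^n\to\mathbb R$ be convex, let $Q$ be nonempty, closed, and convex, and let $\alpha,\mu,T>0$ and $\beta\ge0$. Then:*

*(a) almost every point of $\mathbb R^{2n}$ is the initial point of at most one trajectory of (3.1) on $[0,T]$ and the final point of at most one;*

*(b) for every $D\subseteq\mathbb R^{2n}$,*

$$\operatorname{vol}S_T(D)\le e^{-n\beta T/\mu}\operatorname{vol}D.\tag{3.2}$$

*Equality holds in (3.2) if a trajectory on $[0,T]$ issues from each point of $D$, in particular if $Q$ is bounded.*

**Proof.** In proving (a) and (3.2), we may assume, as before, that $f$ is Lipschitz. Let $b_j$ be the smooth fields from the proof of Lemma 2 for the inclusion (2.2). The systems

$$\dot x=v,\qquad\mu\dot v=b_j(x)-\beta v$$

have divergence $-n\beta/\mu$. The same passage to the limit gives a measure $\eta$ on trajectories of (3.1) whose image at time $t$ is $e^{n\beta t/\mu}$ times Lebesgue measure.

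Let $m_0$ be the sum of Lebesgue measure on $\mathbb R^n$ and $\Delta f$, and put

$$I_r(x)=\int_0^Tr^{-n}m_0(B(x(t),4r))\,dt.$$

Restrict $\eta$ to the trajectories starting in a ball. These remain in a bounded part of the phase space, so the distribution of $x(t)$ has bounded density and bounded support, uniformly in $t$. By Fubini's theorem, the integrals of $I_r$ are bounded for $r\le1$. Fatou's lemma now shows that

$$\liminf_{r\to0}I_r(x)<\infty\quad\text{for $\eta$-almost every trajectory.}\tag{3.3}$$

Suppose that a trajectory $(x,v)$ coincides at some time with a different trajectory $(\tilde x,\tilde v)$. For $A\ge1$, put

$$d=A|x-\tilde x|+|v-\tilde v|.$$

There is a time $t_0$ such that $d(t_0)=0$ and $d>0$ at all nearby times on one side of $t_0$. For small $r$, let $\Delta_r$ be the interval between $t_0$ and the nearest time on that side at which $d=Ar$. Its length $|\Delta_r|$ tends to zero with $r$. Inside it we have $|x-\tilde x|<r$, so (2.7) gives

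$$|\dot d|\le(A+\beta/\mu)Ar+Cr^{1-n}m_0(B(x,4r)),$$

with $C$ independent of $A$. Integrating and dividing by $r$, we get

$$A\le(A+\beta/\mu)A\,|\Delta_r|+CI_r(x).$$

Thus $\liminf_{r\to0}I_r(x)\ge A/C$ for every $A$. By (3.3), $\eta$-almost no trajectory meets another one. Since the images of $\eta$ at times $0$ and $T$ are positive multiples of Lebesgue measure, this proves (a).

The argument for (2.15) now gives (3.2). With time reversed, it shows that the initial points of the trajectories ending in a set $D'$ have volume at most $e^{n\beta T/\mu}\operatorname{vol}D'$. This bound also extends to arbitrary $f$ by exhaustion with balls. If a trajectory issues from each point of $D$, the choice $D'=S_T(D)$ gives the inequality opposite to (3.2). When $Q$ is bounded, the inclusion has linear growth, and such trajectories always exist. ∎

## LITERATURE CITED

1. A.S. Antipin, *Minimization of convex functions on convex sets by means of differential equations*, Differential Equations, 30, No. 9, 1365–1375 (1994).
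2. A. Kumar, *Nonuniqueness of trajectories on a set of full measure for Sobolev vector fields*, arXiv:2301.05185 (2023).
3. E. Brué, M. Colombo, and C. De Lellis, Arch. Ration. Mech. Anal., 240, 1055–1090 (2021).
4. R.J. DiPerna and P.-L. Lions, Invent. Math., 98, 511–547 (1989).
5. L. Ambrosio, Invent. Math., 158, 227–260 (2004).
6. S. Bianchini and P. Bonicatto, Invent. Math., 220, 255–393 (2020).
7. L. Ambrosio, S. Bianchini, F. Renzi, and F. Vitillaro, *Non-branching properties of Regular Lagrangian Flows and well posedness of the continuity equation in the class of nonnegative solutions*, arXiv:2610.17129 (2026).
8. L. Caravenna and G. Crippa, Comm. Partial Differential Equations, 46, 1488–1520 (2021).
9. P. Cardaliaguet and P.E. Souganidis, Ann. Appl. Probab., 32, 2289–2326 (2022).
10. P.-L. Lions and B. Seeger, *Transport equations and flows with one-sided Lipschitz velocity fields*, arXiv:2306.13288 (2023).
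11. J.L. Davy, Bull. Austral. Math. Soc., 6, 379–398 (1972).
12. G. Alberti, Proc. Roy. Soc. Edinburgh Sect. A, 123, 239–274 (1993).
13. F. Bouchut, Arch. Ration. Mech. Anal., 157, 75–90 (2001).
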